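# Convex polynomials with erroneous oracles: lower bounds in terms of the degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Singer and Vondrák showed that an adversarial error of $\epsilon$ in the values of a convex function of $n$ variables can cost about $\sqrt n\,\epsilon$ in the objective, even when the function is affine. We determine how far this bound can be raised by polynomials of low degree $d$. The objective is convex on the feasible set, maps it into $[0,1]$, and may be queried only there. For polynomially many queries and inverse-polynomial $\epsilon\le 1/n$, the optimal loss over the unit cube is $\widetilde\Theta(d\sqrt n\,\epsilon)$ when $d\le n^{1/4}$. Over a worst-case polytope it is $\widetilde\Theta(d^{3/2}\sqrt n\,\epsilon)$ when $d\le n^{1/7}$. The second lower bound holds on the cut polytope, and its hard polynomials are built from the quantum algorithm for element distinctness.

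## 1 Introduction

Suppose that we wish to minimize a convex function $f:K\to[0,1]$ over a known convex body $K\subset\mathbb R^n$, and that an adversary may perturb every value we ask for. Two notions describe this situation:

- An **absolute $\epsilon$-erroneous oracle** for $f$ is a function $\widetilde f:K\to[0,1]$ with $|\widetilde f-f|\le\epsilon$ on $K$.
- The **loss** of an algorithm that returns $\bar x\in K$ is $f(\bar x)-\min_K f$.

Singer and Vondrák [17] proved that on the unit cube the loss can exceed the error by a factor of roughly $\sqrt n$. Their hard functions are affine. For arbitrary convex functions the worst factor is roughly $n$ [4, 11], but the functions used to show this are not polynomials. Convex polynomials of growing degree form a natural scale between the two classes.

**The affine case.** An affine function can be recovered to within $O(\sqrt n\,\epsilon)$ on any convex body by querying an optimal design (see [10]). Thus no choice of polytope improves the affine lower bound by more than a logarithmic factor. Any further improvement has to come from the degree.

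**Two natural guesses.** A bounded univariate polynomial of degree $d$ can have slope of order $d$ in the middle of an interval, and of order $d^2$ at an endpoint. These are the inequalities of Bernstein and Markov. They suggest that degree $d$ should multiply the loss by either $d$ or $d^2$.

*How much harder than an affine function is a convex polynomial of degree $d$?*

**Main results.** For low degrees, the first guess is correct on the cube, and neither is correct for general polytopes. Below, $Q$ is the number of queries and $c>0$ is an absolute constant.

- Over $[0,1]^n$, for $2\le d\le c(n/\ln Q)^{1/4}$, every randomized algorithm has worst-case loss $\Omega(\min\{d\sqrt{n/\ln Q}\,\epsilon,\ 1/d\})$ (Theorem 3.1).
- Over $[0,1]^n$, for every $d$, a deterministic algorithm has loss at most $(d\sqrt n+3)\epsilon$ with $O(dn^3\log(2n/\epsilon))$ queries (Theorem 3.3).
- Over the cut polytope of dimension $n$, for $2\le d\le c(n/\ln^2Q)^{1/7}$, every randomized algorithm has worst-case loss $\Omega(\min\{d^{3/2}\sqrt n\,\epsilon/\ln Q,\ 1/d^2\})$ (Theorem 4.1).
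- Over every convex body, for every $d$, a randomized algorithm has loss $O(d^{3/2}\sqrt n\,\epsilon)$ with $\mathrm{poly}(n,d,1/\epsilon)$ queries (Theorem 4.3).

When $\epsilon\le1/n$, each minimum is attained by its first term. If $\epsilon$ is also at least inverse-polynomial, then in the stated ranges of $d$ the bounds match within $O(\sqrt{\log n})$ on the cube and $O(\log n)$ on polytopes. Some restriction on $d$ is necessary, since a loss of $O(n\epsilon)$ is always achievable. We do not claim that our ranges are the largest possible.

The exponent $3/2$ comes from collisions. An average of $k$ random vertices reveals the gradient with error $\sqrt k\,\epsilon$, so the adversary wants the gradient to stay invisible until $k$ is large. A polynomial of degree $d$ can distinguish such an average from the center of the cut polytope until $k$ is about $d^3$. This is the largest support size on which $d$ quantum queries can find a collision. The algorithm exploits the same threshold from the other side.

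### 1.1 Related work

Adversarial errors in function values were already considered by Nemirovsky and Yudin [13]. Belloni et al. [4] and Feldman, Guzmán and Vempala [7] achieve loss $O(n\epsilon)$ for all convex functions. For polynomials, Theorem 4.3 improves on this when $d=o(n^{1/3})$.

The closest lower bound after [17] is due to Li and Risteski [11]. For Lipschitz convex functions on a ball, they show that accuracy $\alpha$ tolerates error $\max\{\alpha^2/\sqrt n,\alpha/n\}$, up to logarithms. Pasechnyuk-Vilensky et al. [14] sharpen the logarithms and treat smooth and strongly convex classes, including isotropic quadratics. Loginov et al. [12] study admissible errors under higher-order smoothness. These results are parametrized by bounds on derivatives, and we know of no earlier tradeoff in terms of the degree.

Our construction takes the indistinguishability argument from [17]. From [11] it takes the idea of confining the hidden slope to a small core surrounded by a steep convex function. Extracting polynomials from quantum algorithms is an established technique [3, 6], which we apply to the algorithm of Ambainis [2]. Our general upper bound interpolates a polynomial in $1/k$ from integers $k\approx d^3/j^2$. This device comes from Zhandry's analysis of small-range distributions [18], which is closely related to the collision lower bound of Aaronson and Shi [1].

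## 2 Preliminaries

**Instances.** An *instance of degree $d$* on $K$ is a real polynomial $f$ of total degree at most $d$, convex on $K$ and with $f(K)\subseteq[0,1]$, together with an $\epsilon$-erroneous oracle for it. Convexity outside $K$ is not required. The algorithm knows $K$, $d$ and $\epsilon\in(0,1)$, and we count only its queries. The model is invariant under invertible affine maps. Replacing $f$ by $1-f$ gives the same results for concave maximization.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\partial_h$ for the derivative in direction $h$. The Chebyshev polynomial of degree $k$ is $T_k$. All implicit constants are absolute.

**Concentration.** We use the inequalities of Hoeffding and of Hanson and Wright (see [16]).

**Claim 2.1.** *Let $\sigma$ be uniform in $\{\pm1\}^m$. There is an absolute constant $C_1$ such that for every vector $x$, symmetric matrix $B$ and $t\ge1$,*
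$$\Pr\big[|\langle\sigma,x\rangle|>\sqrt{2t}\,|x|\big]\le2e^{-t},\qquad \Pr\big[|\sigma^{\mathsf T}B\sigma-\operatorname{tr}B|>C_1t|B|\big]\le2e^{-t}.$$

**Ellipsoids.** The *center* of a convex body will mean the center of its minimum-volume enclosing ellipsoid.

**Claim 2.2** ([9]). *Suppose the minimum-volume ellipsoid enclosing a convex body $K'\subset\mathbb R^n$ is the ball of radius $\sqrt n$ about $p$. Then $K'$ contains the ball of radius $1/\sqrt n$ about $p$. Moreover, there is a finitely supported random vector $\xi$ with $p+\xi\in K'$, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^{\mathsf T}=I$.*

Both of our algorithms use the following standard form of the ellipsoid method.

**Claim 2.3.** *Suppose that a procedure, given a convex body $K'\subseteq K$ with center $p$, returns a vector $g$ such that*
$$f(y)\ge f(p)+\langle g,y-p\rangle-\alpha\qquad\text{for all }y\in K'.\tag{1}$$
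*Then $O(n^2\log(2n/\epsilon))$ calls, and as many further queries, suffice for loss at most $\alpha+3\epsilon$.*

*Proof.* Start with $K_0=K$. Given $K_t$ with center $p_t$, obtain $g_t$ and put $K_{t+1}=\{y\in K_t:\langle g_t,y-p_t\rangle\le0\}$. Stop early if $g_t=0$. The first enclosing ellipsoid has volume at most $n^n\operatorname{vol}K$, and each cut multiplies this volume by at most $e^{-1/(2n+2)}$ (see [8]).

Let $x^*$ minimize $f$. The set $K^*=(1-\epsilon)x^*+\epsilon K$ has volume $\epsilon^n\operatorname{vol}K$, and $f\le f(x^*)+\epsilon$ on it. So within the stated number of rounds there are $t$ and $y\in K^*\cap K_t$ with $\langle g_t,y-p_t\rangle\ge0$. By (1), $f(p_t)\le f(x^*)+\epsilon+\alpha$. Returning the center with the smallest oracle value costs at most $2\epsilon$ more. $\square$

**Element distinctness.** The next statement is all that we need from quantum computing.

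**Claim 2.4** ([2, 3]). *For $r\ge k\ge2$ there is a function $\mathcal A_k:[r]^k\to[0,1]$ with the following properties.*

1. *It equals $1$ on strings of distinct letters and is at most $1/3$ on all other strings.*
2. *It is a sum of functions that each depend on $O(k^{2/3})$ positions.*
3. *It is invariant under permutations of the alphabet $[r]$.*

*Proof.* Ambainis's algorithm makes $O(k^{2/3})$ queries and finds two equal letters with probability at least $2/3$ whenever they exist. With two more queries it verifies its answer. Let $\mathcal A_k$ be the probability that it reports no pair. After $t$ queries each amplitude is a sum of functions of at most $t$ positions, so each probability is a sum of functions of at most $2t$ positions [3]. Averaging over permutations of the alphabet gives the third property and preserves the first two. $\square$

## 3 Polynomials over the unit cube

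We begin with the cube, where the loss grows linearly with the degree. The construction is stated in a general form that we reuse in Section 4.

### 3.1 The lower bound

**Theorem 3.1.** *There is a constant $c>0$ with the following property. Let $Q\ge2$ and $2\le d\le c(n/\ln Q)^{1/4}$. For every randomized algorithm making at most $Q$ queries there is an instance of degree $d$ on $[0,1]^n$ on which, with probability at least $1-1/Q$, its loss is at least*
$$c\,\min\Big\{d\sqrt{\frac n{\ln Q}}\;\epsilon,\ \frac1d\Big\}.$$

We need two univariate polynomials: a bump that confines the hidden slope, and a penalty that restores convexity. Fix an integer $q\ge1$ and put
$$w(s)=\frac1{1+q^2s^2},\qquad \omega(s)=\Big(1-\frac{T_{2q}(s)}{T_{2q}(\mathrm i/q)}\Big)w(s).$$
The first factor of $\omega$ vanishes at $\pm\mathrm i/q$, so $\omega$ is an even real polynomial of degree $2q-2$. The coefficients of $T_{2q}(s)=(-1)^q(1-2q^2s^2+\cdots)$ alternate in sign, so $|T_{2q}(\mathrm i/q)|\ge3$. Hence $\frac23w\le\omega\le\frac43w$ on $[-1,1]$.

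The **penalty** $\Gamma$ is defined by $\Gamma''=\omega$ and $\Gamma(0)=\Gamma'(0)=0$. It is even and has degree $2q$. Since $w$ decreases on $[0,\infty)$ and has integral $\pi/(2q)$ there, for $0<s\le1$ we have
$$\Gamma''(s)\ge\tfrac23w(s),\qquad \Gamma'(s)/s\ge\tfrac23w(s),\qquad 0\le\Gamma'(s)\le3/q.\tag{2}$$

The **bump** is $b(s)=\omega(s/2)/\omega(0)$. It satisfies $b(0)=1$ and, for $0<s\le1$,
$$0\le b(s)\le\min\Big\{2,\frac2{qs}\Big\},\qquad |b^{(j)}(s)|=O(q^jw(s))\ \ (j=0,1,2),\qquad \frac{|b'(s)|}s=O(q^2w(s)).\tag{3}$$
The first bound follows from $b(s)\le2w(s/2)$. For the second, the formula $T_{2q}(s)=\cos(2q\arccos s)$ gives $|T_{2q}^{(j)}|=O(q^j)$ on $[-\frac12,\frac12]$. We combine this with $|w^{(j)}|=O(q^jw)$ and $w(s/2)\le4w(s)$. The third follows from the bound on $b'$ when $s\ge1/q$, and from $b'(0)=0$ and the bound on $b''$ when $s<1/q$.

For a unit vector $v$ and a point $x$, write
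$$z=\langle v,x\rangle,\qquad \rho=|x-zv|.$$
An even polynomial in $\rho$ is a polynomial in $x$ of no larger degree.

**Lemma 3.2.** *There is a constant $C_0\ge1$ with the following property. Let $K$ be a convex body in the unit ball, and let $v\in K$ be a finitely supported random unit vector. Let $D\ge q$, $Q\ge2$ and $\theta,\eta>0$. For each $v$, let $\varphi_v$ be a polynomial of degree at most $d_0$. Assume:*

1. *$\varphi_v$ is constant on lines parallel to $v$, and $\varphi_v(v)\ge3/4$.*
2. *On $K$, we have $|\varphi_v|\le1$, $|\partial_h\varphi_v|\le D|h|$ and $|\partial_h^2\varphi_v|\le D^2|h|^2$ for all $h\perp v$.*
3. *For each fixed $x\in K$, with probability at least $1-Q^{-3}$ over $v$,*
$$|z|\le\theta|x|\quad\text{and}\quad|z\,b(\rho)\varphi_v(x)|\le\eta.\tag{4}$$

*Put $R=C_0D^2/q$ and $\delta=\eta+R\theta^2$, and suppose that $\delta\le1/8$. Then for every algorithm making at most $Q$ queries there is an instance of degree $2q+d_0$ on which its loss is at least $\frac18\min\{\epsilon/\delta,1/R\}$ with probability at least $1-1/Q$.*

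*Proof.* Let $\psi=b(\rho)\varphi_v$, and let $A$ be a sufficiently large constant multiple of $D^2$. Define
$$F_v(x)=A\,\Gamma(\rho)+\tfrac12z^2-z\,\psi(x),\qquad G(x)=A\,\Gamma(|x|).$$
The degree of $F_v$ is at most $2q+d_0$. The function $G$ is nonnegative on $K$ and does not depend on $v$.

*Convexity.* The Hessian of a radial function $u(\rho)$ on $v^\perp$ has eigenvalues $u''(\rho)$ and $u'(\rho)/\rho$. So (3), assumption 2 and $q\le D$ give, on $K$ and for $h\perp v$,
$$|\partial_h\psi|=O(D\,w(\rho)|h|),\qquad|\partial_h^2\psi|=O(D^2w(\rho)|h|^2).$$
The function $\psi$ is constant along $v$, and $|z|\le1$. By (2), the second derivative of $F_v$ in direction $h+\zeta v$ is therefore at least
$$\tfrac23Aw(\rho)|h|^2+\zeta^2-2\zeta\,\partial_h\psi-z\,\partial_h^2\psi\ \ge\ \tfrac23Aw(\rho)|h|^2-(\partial_h\psi)^2-|\partial_h^2\psi|.$$
This is nonnegative by the choice of $A$, since $w^2\le w$. Thus $F_v$ is convex on $K$.

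*Values.* By (2) and (3), both $F_v+2$ and $G+2$ map $K$ into $[0,3A/q+5]$. Choose $C_0$ so that $3A/q+5\le R$. At the hidden point,
$$F_v(v)=\tfrac12-\varphi_v(v)\le-\tfrac14.$$
Call $x$ *typical* for $v$ if (4) holds. A typical point has $0\le|x|-\rho\le\theta^2$, and so
$$|F_v(x)-G(x)|\le\frac{3A}q\theta^2+\frac{\theta^2}2+\eta\le\delta.$$
In particular, $F_v(x)\ge-1/8$ at typical points.

*The oracle.* Let $\gamma=\min\{\epsilon/\delta,1/R\}$ and $f_v=\gamma(F_v+2)$. The oracle returns $\gamma(G(x)+2)$ at typical points and $f_v(x)$ elsewhere. This is a valid instance, and every typical point has loss at least $\gamma/8$.

Fix the random choices of the algorithm and run it against $\gamma(G+2)$. Its queries and its output form a list of at most $Q+1$ points that does not depend on $v$. All of them are typical with probability at least $1-(Q+1)Q^{-3}\ge1-1/Q$. In that event the run against the actual oracle is identical, and its output is typical. Averaging over the random choices and then fixing a suitable $v$ completes the proof. $\square$

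*Proof of Theorem 3.1.* Identify the cube with $K=[-n^{-1/2},n^{-1/2}]^n$, and let $v$ be a uniformly random vertex. Apply Lemma 3.2 with
$$\varphi_v\equiv1,\qquad D=q=\lfloor d/2\rfloor,\qquad\theta=\sqrt{8\ln Q/n}.$$
The hypothesis on $d$ gives $d^2\theta\le\sqrt8\,c^2$.

By Claim 2.1, $|z|\le\theta|x|$ with probability at least $1-2Q^{-4}\ge1-Q^{-3}$. For small $c$ we have $\theta\le1/2$, so this event implies $|x|\le2\rho$. Then (3) gives (4) with $\eta=4\theta/q$. Finally, $R=C_0q$, and for small $c$,
$$\delta=\frac{4\theta}q+C_0q\theta^2\le\frac{5\theta}q\le\frac18.$$
The lemma gives loss $\Omega(\min\{d\epsilon/\theta,1/d\})$. $\square$

### 3.2 A matching algorithm

The linear dependence on $d$ cannot be improved on the cube, even by placing the hard region near the boundary.

**Theorem 3.3.** *For every $d\ge1$, a deterministic algorithm making $O(dn^3\log(2n/\epsilon))$ queries has loss at most $(d\sqrt n+3)\epsilon$ on all instances of degree $d$ on $[0,1]^n$.*

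*Proof.* By Claim 2.3, it suffices to obtain (1) with $\alpha=d\sqrt n\,\epsilon$ at any interior point $p$, using $O(dn)$ queries.

Write $p_i=(1-\cos\vartheta_i)/2$ with $\vartheta_i\in(0,\pi)$. For $\sigma\in\{\pm1\}^n$, let $\tau_\sigma(t)$ be the value of $f$ at the feasible point with coordinates $(1-\cos(\vartheta_i+\sigma_it))/2$. This is a trigonometric polynomial of degree at most $d$, and
$$\tau_\sigma'(0)=\langle u,\sigma\rangle,\qquad\text{where }u_i=\sqrt{p_i(1-p_i)}\,\frac{\partial f}{\partial x_i}(p).$$
Riesz's interpolation formula [15] states that every such trigonometric polynomial satisfies
$$\tau'(0)=\sum_{j=1}^{2d}\frac{(-1)^{j+1}}{4d\sin^2(t_j/2)}\,\tau(t_j),\qquad t_j=\frac{(2j-1)\pi}{2d},$$
and that the absolute values of the coefficients sum to $d$. Thus $2d$ queries give $\langle u,\sigma\rangle+e_\sigma$ with $|e_\sigma|\le d\epsilon$.

Take a Hadamard matrix of order between $n$ and $2n$, keep $n$ of its columns, and let $\sigma$ range uniformly over the rows. Then $\mathbb E\sigma\sigma^{\mathsf T}=I$. With $O(dn)$ queries we compute
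$$\widehat u=\mathbb E\big[(\langle u,\sigma\rangle+e_\sigma)\sigma\big]=u+\mathbb E[e_\sigma\sigma].$$
Testing against unit vectors and applying Cauchy–Schwarz shows that $|\widehat u-u|\le d\epsilon$. Put $\widehat g_i=\widehat u_i/\sqrt{p_i(1-p_i)}$.

Near the boundary $\widehat g$ may be far from $\nabla f(p)$, so we correct it. For $y$ in the cube,
$$\sum_i\frac{(y_i-p_i)^2}{p_i(1-p_i)}=\sum_i\Big(\frac{y_i^2}{p_i}+\frac{(1-y_i)^2}{1-p_i}-1\Big)\le\sum_i\Big(\frac{y_i}{p_i}+\frac{1-y_i}{1-p_i}-1\Big)=:\chi(y).$$
The function $\chi$ is affine and $\chi(p)=n$. By Cauchy–Schwarz and concavity of the square root,
$$|\langle\widehat g-\nabla f(p),y-p\rangle|\le d\epsilon\sqrt{\chi(y)}\le d\epsilon\Big(\sqrt n+\frac{\langle\nabla\chi,y-p\rangle}{2\sqrt n}\Big).$$
Since $f$ is convex, $g=\widehat g-\frac{d\epsilon}{2\sqrt n}\nabla\chi$ satisfies (1). $\square$

## 4 Polynomials over polytopes

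For affine functions the cube is essentially the hardest domain. We now show that this fails for polynomials. The *cut polytope* of dimension $n=\binom m2$ is the convex hull, in $[0,1]^n$, of the indicator vectors of all cuts of the complete graph on $m$ vertices.

### 4.1 The lower bound

**Theorem 4.1.** *There is a constant $c>0$ with the following property. Let $n=\binom m2$, $Q\ge2$ and $2\le d\le c(n/\ln^2Q)^{1/7}$. For every randomized algorithm making at most $Q$ queries there is an instance of degree $d$ on the cut polytope on which, with probability at least $1-1/Q$, its loss is at least*
$$c\,\min\Big\{\frac{d^{3/2}\sqrt n}{\ln Q}\,\epsilon,\ \frac1{d^2}\Big\}.$$

The radial bump of Section 3 has width about $1/d$. We will sharpen it to width $d^{-3/2}$. A *density matrix* is a real symmetric positive semidefinite matrix of trace one. Its eigenvalues form a probability distribution, and its squared norm is the collision probability of that distribution. A test for collisions therefore detects a small norm.

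**Lemma 4.2.** *There is a constant $C_2\ge2$ with the following property. Let $N$ be a power of two and $r\ge12N^2$. There is a polynomial $\Psi$ on symmetric $r\times r$ matrices, of degree at most $C_2N^{2/3}$, with $\Psi(I/r)\ge3/4$, such that for every density matrix $W$ and every symmetric $H$ of trace zero,*
$$0\le\Psi(W)\le\min\Big\{1,\frac{128}{N|W|}\Big\},\qquad|\partial_H\Psi(W)|\le C_2N|H|,\qquad|\partial_H^2\Psi(W)|\le(C_2N)^2|H|^2.$$
*For $N=1$ we may take $\Psi\equiv1$.*

*Proof.* The case $N=1$ holds because $|W|\le1$. For $N\ge2$, we first work with a probability vector $\lambda\in\mathbb R^r$. Put $s=|\lambda|$, and for $k=2,4,8,\dots,N$ define
$$p_k(\lambda)=\sum_{u\in[r]^k}\mathcal A_k(u)\,\lambda_{u_1}\cdots\lambda_{u_k}\in[0,1].$$
This is the expectation of $\mathcal A_k$ on $k$ independent letters drawn from $\lambda$. On the hyperplane $\sum_i\lambda_i=1$, a summand of $\mathcal A_k$ that depends on $\ell$ positions contributes a polynomial of degree at most $\ell$. So on this hyperplane $p_k$ agrees with a polynomial of degree $O(k^{2/3})$. Since $p_k$ is symmetric, we may take that polynomial to be symmetric too.

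*Values.* Let $Z$ count the pairs of positions that carry equal letters. Then
$$\mathbb EZ=\binom k2s^2\ge\frac{k^2s^2}4,\qquad\operatorname{Var}Z\le\mathbb EZ+k^3\sum_i\lambda_i^3\le\mathbb EZ+k^3s^3.$$
By Chebyshev's inequality, $\Pr[Z=0]\le4/(ks)^2+16/(ks)$. This is at most $1/4$ when $ks\ge128$. Claim 2.4 now gives
$$p_k(\lambda)\ge1-\tfrac12k^2s^2,\qquad\text{and}\qquad p_k(\lambda)\le\tfrac12\ \text{ if }ks\ge128.\tag{5}$$

*First derivatives.* Fix $h$ with $\sum_ih_i=0$ and $|h|=1$. For $S\subseteq[r]$ write $h(S)=\sum_{i\in S}|h_i|$.

The derivative $\partial_hp_k$ has one term for each of the $k$ positions. In each term, the letter $i$ in that position is summed with weight $h_i$, and the other letters are drawn from $\lambda$. Fix the other letters and let $S$ be the set they form. By symmetry, $\mathcal A_k$ takes the same value for all $i\notin S$. We may subtract this value because $\sum_ih_i=0$, so the sum over $i$ has absolute value at most $h(S)$. Also $\mathbb Eh(S)\le k\sum_i\lambda_i|h_i|\le ks$. Hence
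$$|\partial_hp_k|\le k^2s.\tag{6}$$

*Second derivatives.* Each of the $k(k-1)$ terms of $\partial_h^2p_k$ sums two letters $i,j$ with weight $h_ih_j$. Again fix the other letters and let $S$ be their set. Write $\bar i=i$ for $i\in S$ and $\bar i=*$ otherwise. By symmetry, $\mathcal A_k$ has the form
$$B(\bar i,\bar j)+\beta\cdot\mathbf 1[i=j\notin S],\qquad0\le B\le1,\quad|\beta|\le1.$$
The second part contributes at most $1$ in absolute value. Since $\sum_ih_i=0$, we may replace the first part by
$$B(\bar i,\bar j)-B(\bar i,*)-B(*,\bar j)+B(*,*).$$
This vanishes unless $i,j\in S$, so its contribution is at most $2h(S)^2$ in absolute value. For $i\ne j$ we have $\Pr[i,j\in S]\le k^2\lambda_i\lambda_j$, which gives $\mathbb Eh(S)^2\le1+k^2s^2$. Therefore
$$|\partial_h^2p_k|\le k^2(3+2k^2s^2).\tag{7}$$

*Combining the scales.* Let $\Phi=p_2p_4\cdots p_N$. The degree bounds form a geometric series, so $\Phi$ has degree $O(N^{2/3})$ on the hyperplane. Since $s\le1$, (5) shows that at least $\log_2(Ns/128)$ of the factors are at most $1/2$. Together with (6) and (7), this yields
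$$0\le\Phi\le\min\Big\{1,\frac{128}{Ns}\Big\},\qquad|\partial_h\Phi|\le2N^2s,\qquad|\partial_h^2\Phi|\le6N^2+8N^4s^2.$$
Passing to the fourth power absorbs the factors of $Ns$:
$$|\partial_h(\Phi^4)|=4\Phi^3|\partial_h\Phi|=O(N),\qquad|\partial_h^2(\Phi^4)|\le4\Phi^3|\partial_h^2\Phi|+12\Phi^2(\partial_h\Phi)^2=O(N^2).\tag{8}$$
At the uniform distribution, (5) gives $\Phi^4\ge1-2\sum_kk^2/r\ge1-8N^2/(3r)\ge3/4$.

*Passing to matrices.* Define $\Psi(W)$ by evaluating the symmetric low-degree representative of $\Phi^4$ at the eigenvalues of $W$. Expressing it through the power sums $\operatorname{tr}W^j$ shows that $\Psi$ is a polynomial of degree $O(N^{2/3})$ in the entries of $W$. The bounds on its values carry over directly.

For the first derivative we may assume that $W$ is diagonal. Conjugation by a diagonal sign matrix preserves both $W$ and $\Psi$. Averaging over these conjugations shows that $\partial_H\Psi(W)$ depends only on the diagonal of $H$, so (8) applies.

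For the second derivative, (8) shows that both functions $\frac12(C_2N)^2|\lambda|^2\pm\Phi^4(\lambda)$ are convex on the simplex when $C_2$ is large. A symmetric convex function on the simplex induces a convex function on density matrices [5]. Indeed, by Ky Fan's inequalities, the spectrum of a mixture of matrices is a convex combination of permutations of the same mixture of their sorted spectra. Hence both functions $\frac12(C_2N)^2|W|^2\pm\Psi(W)$ are convex on density matrices. This gives the required bound at positive definite $W$, and by continuity at all density matrices. $\square$

*Proof of Theorem 4.1.* Work in the $n$-dimensional space of symmetric $m\times m$ matrices with zero diagonal. Let $\kappa=\sqrt{1-1/m}$. For $a\in\{\pm m^{-1/2}\}^m$, the matrix
$$v=(aa^{\mathsf T}-I/m)/\kappa$$
is a unit vector in this space. The convex hull $K$ of these vectors is an affine copy of the cut polytope. For $x\in K$, the matrix $X=I/m+\kappa x$ is a convex combination of matrices $aa^{\mathsf T}$, and is therefore a density matrix. Choose $a$ uniformly at random.

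*Parameters.* Let $N$ be the largest power of two with $C_2N^{2/3}\le d/2$, or $N=1$ if there is none. Then $N=\Theta(d^{3/2})$ and $N\le d^{3/2}$. Put
$$q=\max\{1,\lfloor d/4\rfloor\},\qquad D=C_2d^{3/2},\qquad\theta=\frac{C_3\ln Q}m,$$
where $C_3$ is a large constant. The hypothesis on $d$ gives $d^{7/2}\theta\le C_3c^{7/2}$. For small $c$ it follows that $\theta\le1/4$ and $12N^2\le m-1$. Let $\Psi$ be given by Lemma 4.2 on the space $a^\perp$, with $r=m-1$.

*Removing the hidden direction.* Lemma 3.2 needs a polynomial that is constant along $v$. Orthogonal projection along $v$ can destroy positive semidefiniteness, so we use a different map. With $P=I-aa^{\mathsf T}$, define
$$\pi(x)=PXP+(a^{\mathsf T}Xa)\frac P{m-1},\qquad\varphi_v(x)=\Psi(\pi(x)).$$
The map $\pi$ is affine and takes $K$ to density matrices on $a^\perp$. It satisfies $\pi(0)=\pi(v)=P/(m-1)$, which gives assumption 1 of Lemma 3.2.

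If $h\perp v$, then $a^{\mathsf T}ha=0$. The linear part of $\pi$ thus sends $h$ to $\kappa PhP$, which has trace zero and norm at most $|h|$. Lemma 4.2 now gives assumption 2. Our choices also ensure that $2q+\deg\varphi_v\le d$.

*A fixed query.* Fix $x\in K$. We have $z=a^{\mathsf T}xa/\kappa$ and $|Xa|^2=a^{\mathsf T}X^2a$. Apply Claim 2.1 with $t=5\ln Q$ to $B=x$ and to $B=X^2$, noting that $\operatorname{tr}X^2=|X|^2$ and $|X^2|\le|X|^2$. For large $C_3$, with probability at least $1-4Q^{-5}\ge1-Q^{-3}$,
$$|z|\le\theta|x|\qquad\text{and}\qquad|Xa|^2\le\theta|X|^2.$$
The two summands of $\pi(x)$ are positive semidefinite, so in this event
$$|\pi(x)|^2\ge|PXP|^2\ge|X|^2-2|Xa|^2\ge\tfrac12|X|^2\ge\tfrac12|x|^2.$$
The last step uses $|X|^2=\kappa^2|x|^2+1/m$ and $|x|\le1$. By (3) and Lemma 4.2,
$$|z\,b(\rho)\varphi_v(x)|\le\theta|x|\cdot2\cdot\frac{128}{N|\pi(x)|}\le\frac{400\,\theta}N.$$
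Thus assumption 3 holds with $\eta=400\theta/N$.

Finally, $R=C_0D^2/q=O(d^2)$. Since $d^{7/2}\theta=O(1)$,
$$\delta=\eta+R\theta^2=O(\theta d^{-3/2}+d^2\theta^2)=O(\theta d^{-3/2}),$$
and this is at most $1/8$ for small $c$. Lemma 3.2 gives loss $\Omega(\min\{d^{3/2}\epsilon/\theta,\ d^{-2}\})$. The theorem follows because $m\ge\sqrt n$. $\square$

### 4.2 A matching algorithm for every convex body

No other domain can raise the exponent $3/2$.

**Theorem 4.3.** *For every convex body $K\subset\mathbb R^n$ and every $d\ge1$, there is a randomized algorithm making $\mathrm{poly}(n,d,1/\epsilon)$ queries whose loss on every instance of degree $d$ is at most $41\,d^{3/2}\sqrt n\,\epsilon$ with probability at least $2/3$.*

The algorithm queries averages of $k$ random points and extrapolates to $k=\infty$. The next lemma bounds the cost of extrapolating when the error at $k$ is proportional to $\sqrt k$.

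**Lemma 4.4.** *There are positive integers $k_1,\dots,k_{2d}$ and real weights $\mu_1,\dots,\mu_{2d}$ such that every polynomial $H$ of degree less than $d$ satisfies $H(0)=\sum_j\mu_jH(1/k_j)$, and*
$$\sum_j|\mu_j|\sqrt{k_j}\le19\,d^{3/2}.$$

*Proof.* Let $M=2d$, $\nu_j=4M^3/j^2$ and $k_j=\lfloor\nu_j\rfloor$ for $1\le j\le M$. For $i\ne j$,
$$\frac1{|\nu_i-\nu_j|}=\frac{i^2j^2}{4M^3|i-j|(i+j)}\le\frac{j^2}{4M^2}\le\frac14.$$
So the $k_j$ are distinct, and
$$|k_i-k_j|\ge|\nu_i-\nu_j|-1\ge|\nu_i-\nu_j|\,e^{-j^2/(2M^2)}.$$
The Lagrange coefficients for evaluation at $0$ from the nodes $1/k_j$ are $\ell_j=\prod_{i\ne j}k_j/(k_j-k_i)$. They satisfy
$$|\ell_j|\le e^{j^2/(2M)}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=e^{j^2/(2M)}\frac{2(M!)^2}{(M-j)!\,(M+j)!}=2e^{j^2/(2M)}\prod_{i=1}^j\Big(1-\frac j{M+i}\Big)\le2.$$

Define a polynomial $U$ of degree $d$ by $T_{2d+1}(s)=(-1)^d(2d+1)\,s\,U(s^2)$. Then $U(0)=1$, and $|U(t)|\le1/(M\sqrt t)$ for $0<t\le1$. The product $H(t)U(4Mt)$ has degree less than $M$. Interpolating it gives the required identity with $\mu_j=\ell_jU(4M/k_j)$. Since $k_j\ge4M$,
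$$\sum_j|\mu_j|\sqrt{k_j}\le\sum_j\frac{k_j}{M^{3/2}}\le4M^{3/2}\sum_{j\ge1}\frac1{j^2}\le19\,d^{3/2}.\qquad\square$$

*Proof of Theorem 4.3.* We implement the procedure of Claim 2.3. Given $K'$ with center $p$, choose coordinates and a random vector $\xi$ as in Claim 2.2. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $S_k=\xi_1+\dots+\xi_k$. The point $p+S_k/k$ always lies in $K'$.

We claim that there is a vector-valued polynomial $H$ of degree less than $d$ such that
$$\mathbb E\big[f(p+S_k/k)\,S_k\big]=H(1/k)\quad\text{for all }k\ge1,\qquad H(0)=\nabla f(p).\tag{9}$$
Write $f(p+y)=\sum_{r=0}^dB_r(y,\dots,y)$, where $B_r$ is an $r$-linear form. The term of degree $r$ contributes
$$k^{-r}\sum_{j_0,\dots,j_r\in[k]}\mathbb E\big[B_r(\xi_{j_1},\dots,\xi_{j_r})\,\xi_{j_0}\big].$$
Group the summands by the partition of $\{0,\dots,r\}$ that records which indices coincide. The expectation depends only on this partition. It vanishes if there is a singleton block, because $\mathbb E\xi=0$. In particular, $r=0$ contributes nothing.

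Each remaining partition has $\ell$ blocks with $1\le\ell\le(r+1)/2$, and occurs $k(k-1)\cdots(k-\ell+1)$ times. Its contribution is a combination of the powers $k^{-j}$ with $r-\ell\le j\le r-1$. For $r\ge2$, all these $j$ lie between $1$ and $d-1$. The term $r=1$ equals $\mathbb E[\langle\nabla f(p),\xi\rangle\xi]=\nabla f(p)$. This proves (9).

Since $\mathbb ES_kS_k^{\mathsf T}=kI$, replacing $f$ by $\widetilde f$ in (9) changes the expectation by at most $\epsilon\sqrt k$ in norm. The vector $\widetilde f(p+S_k/k)S_k$ has expected squared norm at most $kn$. By Markov's inequality, the average $\widehat H_k$ of $s$ independent samples of it satisfies
$$|\widehat H_k-H(1/k)|\le2\epsilon\sqrt k$$
with probability at least $1-n/(s\epsilon^2)$.

Return $g=\sum_j\mu_j\widehat H_{k_j}$. If all $2d$ estimates succeed, Lemma 4.4 gives $|g-\nabla f(p)|\le38\,d^{3/2}\epsilon$. Every point of $K'$ is within distance $\sqrt n$ of $p$, so (1) holds with $\alpha=38\,d^{3/2}\sqrt n\,\epsilon$.

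The whole algorithm uses $O(dn^2\log(2n/\epsilon))$ estimates. For a suitable $s=\mathrm{poly}(n,d,1/\epsilon)$, all of them succeed with probability at least $2/3$. The loss is then at most $\alpha+3\epsilon\le41\,d^{3/2}\sqrt n\,\epsilon$. $\square$
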